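# Acceleration Improves Learning Rates: Separating Nesterov's Method from Multi-Pass SGD

Claude

*Autonomous unpublished manuscript*

**Abstract.** Momentum saves iterations. We ask whether it also saves data when its competitor, stochastic gradient descent (SGD), may make unlimited passes over the sample. We show that it does. Consider smooth nonconvex losses whose population risk is convex and satisfies the Polyak–Łojasiewicz (PL) condition with condition number $\kappa$. When the gradient noise is small and vanishes at the optimum, Nesterov's accelerated gradient (NAG) reaches excess risk $e^{-\Omega(n/\sqrt\kappa)}$ from $n$ examples, in any dimension. The worst-case excess risk of optimally tuned SGD is $e^{-\Theta(n/\kappa)}$. For uniformly bounded noise we prove a polynomial gap. On our hard problems SGD drives the training error to zero.

## 1 Introduction

Stochastic optimization seeks a minimizer of the population risk
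$$F(\mathbf w)=\mathbb E_{z\sim\rho}[f(\mathbf w;z)],\qquad \mathbf w\in\mathbb R^d .$$
The learner has an i.i.d. sample $S=\{z_1,\dots,z_n\}$, with empirical risk $F_S(\mathbf w)=\frac1n\sum_i f(\mathbf w;z_i)$. As in Li, Tang and Liu [1], the *learning rate* of an algorithm is the rate at which its excess risk $F(\mathbf w)-F^*$ decays with $n$.

Under the PL condition and for $n\gtrsim\kappa^2d$, the paper [1] gives $1/n^2$-type learning rates of the same order for SGD and NAG. Its authors take this as a sign that acceleration need not carry over to generalization. Equal upper bounds, however, do not decide the matter. Neither does the faster convergence of NAG, because SGD can make more passes over the same data. We therefore ask:

> Can NAG learn from a sample that is too small for SGD, however long SGD is run?

The answer is yes. The table gives our bounds at constant confidence. Here $\Delta$ is the initial excess risk and $\mu$ is the PL parameter. Constant factors are omitted, as are logarithms in the last entry.

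| Gradient noise | Lower bound for SGD | Upper bound for NAG |
|---|---|---|
| $\mathcal O\big(\sqrt{\mu(F-F^*)}\big)$ | $\Delta\, e^{-Cn/\kappa}$ | $\Delta\, e^{-cn/\sqrt\kappa}$ |
| at most $\sigma$ (for $n\lesssim\kappa^2$) | $\frac{\sigma^2}{\mu}\min\{1,\frac{\kappa^2}{n^2}\}$ | $\frac{\sigma^2}{\mu}\big(\frac{\kappa}{n^2}+n^{-2/3}\big)$ |

Take $n=\kappa$ in the first row. SGD then keeps a constant fraction of its initial excess risk forever, while NAG reduces it by a factor $e^{-c\sqrt n}$. This lower bound holds simultaneously for all data orders, batch sizes, stopping times, averaging schemes and stepsizes in the usual stable range, even if they are chosen with knowledge of $\rho$.

**Organization.** Section 2 reviews earlier work and Section 3 fixes the setting. Section 4 states the results, and Section 5 lists what is left open. The proofs are in the appendices.

## 2 Related Work

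**Algorithmic Stability.** Dimension-free fast rates under the PL condition are known for algorithms with stable gradients [2, 3]. The bound of [2] needs $n\gtrsim\kappa^2$, and our separation already appears below that scale. For momentum, stability analysis has found a tradeoff with convergence speed [4], exponential instability of deterministic NAG [5], and excess risk bounds for convex losses [6]. These results do not show a statistical advantage of momentum. Our upper bound uses the fact that a short run touches only part of the sample, an idea from [7, 8].

**Benefits of Momentum.** If every example is used once, iterations and samples are the same resource. Acceleration is known to save both in that model [9, 10, 11], but the comparison does not allow SGD to reuse data. The work closest to ours in its message is that of Jelassi and Li [12]. For a particular convolutional network and data model, they show that gradient descent generalizes better with momentum, and they credit the past gradients that momentum retains. Our mechanism has a similar flavor. Our guarantee for NAG, however, holds on a whole class of problems, and our lower bound covers all ways of reusing the sample with stable stepsizes. Deterministic acceleration by constant momentum for convex functions with quadratic growth is due to [13].

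**Lower Bounds.** Hard problems that record the sample in the iterate appear in [14, 15, 16] for nonsmooth convex losses, and we borrow that idea. Smooth convex losses are treated in [17]. In these settings a suitably stopped SGD still attains the optimal rate. Sekhari, Sridharan and Kale [18] show that additional passes can help SGD. To our knowledge, a sample complexity gap between NAG and optimally tuned multi-pass SGD has not been shown before.

## 3 Preliminaries

A *problem* consists of a loss $f$, a distribution $\rho$ and a deterministic initial point $\mathbf w_1$. We write $\Delta=F(\mathbf w_1)-F^*$ and $\ell_\delta=\log(e/\delta)$ for $\delta\in(0,1)$. Norms are Euclidean. The letters $c,C$ denote positive absolute constants.

### 3.1 Assumptions

**Assumption 1 (Smoothness).** Each $f(\cdot;z)$ is nonnegative and has a $\beta$-Lipschitz gradient on $\mathbb R^d$.

**Assumption 2 (Convex PL Risk).** $F$ is convex, attains its minimum, and satisfies $F(\mathbf w)-F^*\le\frac1{2\mu}\|\nabla F(\mathbf w)\|^2$. We set $\kappa=\beta/\mu\ge1$.

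**Remark 1.** No curvature condition is placed on the losses or on $F_S$, and the minimizer need not be unique. Convexity of $F$ is not assumed in [1]. We use it to obtain acceleration.

**Assumption 3 (Gradient Noise).** There are $\sigma,\lambda\ge0$ such that for all $\mathbf w$ and $z$,
$$\|\nabla f(\mathbf w;z)-\nabla F(\mathbf w)\|^2\le\sigma^2+\lambda^2\mu\,(F(\mathbf w)-F^*).$$

**Remark 2.** This is an almost sure noise condition of the type used in [19]. With $\lambda=0$ it implies the variance and Bernstein assumptions of [1]. With $\sigma=0$ the noise vanishes at the optimum.

### 3.2 Algorithms

We use NAG in the form studied in [1], with a constant stepsize. Starting from $\mathbf m_1=0$, and with $j_t$ i.i.d. uniform on $\{1,\dots,n\}$,
$$\mathbf y_t=\mathbf w_t+\gamma\mathbf m_t,\qquad \mathbf m_{t+1}=\gamma\mathbf m_t-\eta\nabla f(\mathbf y_t;z_{j_t}),\qquad \mathbf w_{t+1}=\mathbf w_t+\mathbf m_{t+1}.\tag{1}$$
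SGD is the case $\gamma=0$. Our lower bounds apply to a larger family.

**Definition 1.** A *run* is a sequence
$$\mathbf w_{t+1}=\mathbf w_t-\eta_t\sum_{i=1}^np_{t,i}\nabla f(\mathbf w_t;z_i),$$
where $\eta_t\ge0$ and $p_t$ is a probability vector. Its *best excess risk* is
$$\mathcal E=\inf\big\{F(\mathbf w)-F^*:\ \mathbf w\in\operatorname{conv}\{\mathbf w_1,\mathbf w_2,\dots\}\big\}.$$
A random run is *unbiased* if there is a filtration $(\mathcal F_t)$ such that $S$ is $\mathcal F_0$-measurable, $\eta_t$ is $\mathcal F_{t-1}$-measurable, $p_t$ is $\mathcal F_t$-measurable, and $\mathbb E[p_{t,i}\mid\mathcal F_{t-1}]=1/n$.

**Remark 3.** Unbiased runs include SGD, mini-batch SGD and full-batch gradient descent, with stepsizes that may depend on the sample and on the past. General runs also include one-pass SGD, reshuffling and every curriculum. A lower bound on $\mathcal E$ applies to every stopping rule and every weighted average of iterates.

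## 4 Main Results

### 4.1 Stochastic Gradient Descent

In this subsection $N\ge50$ is any integer. The hard problems have dimension $2N+2$ and do not otherwise depend on $n$. We start with the realizable case.

**Theorem 1.** *There is an absolute constant $\lambda_0$ with the following property. Let $\lambda_0\le\lambda\le\sqrt\kappa$ and $\Delta>0$. There is a problem with initial excess risk $\Delta$ that satisfies Assumptions 1–3 with $\sigma=0$ and $F^*=0$, such that for every $n\le\sqrt{N/50}$:*

*(a) With probability at least $0.99$ over $S$, all runs with $\eta_t\le2/\beta$ satisfy*
$$\mathcal E\ge\frac\Delta2\exp\Big(-\frac{Cn}{\kappa}\Big).$$

*(b) Each unbiased run with $\eta_t\le2/\beta$ satisfies, with probability at least $0.9$,*
$$\mathcal E\ge\frac\Delta2\exp\Big(-\frac{Cn}{\lambda\kappa}\Big).$$

*On these events, $F_S(\mathbf w_t)\to0$ whenever $\sum_t\eta_tp_{t,i}=\infty$ for every $i$.*

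The last condition holds almost surely for SGD with bounded deterministic stepsizes whose sum diverges. The next result treats uniformly bounded noise.

**Theorem 2.** *Let $\sigma>0$ and let $\kappa$ exceed an absolute constant. There is a problem that satisfies Assumptions 1–3 with $\lambda=0$, $F^*\le\sigma^2/\beta$ and $\Delta\le\sigma^2/\mu$, such that for every $n\le\sqrt{N/50}$:*

*(a) If $n\le c\kappa$, then with probability at least $0.99$ all runs with $\eta_t\le2/\beta$ satisfy $\mathcal E\ge c\sigma^2/\mu$.*

*(b) If $n\le c\kappa^2$, then each unbiased run with $\eta_t\le2/\beta$ satisfies, with probability at least $0.9$,*
$$\mathcal E\ge c\,\frac{\sigma^2}\mu\min\Big\{1,\frac{\kappa^2}{n^2}\Big\}.$$

*On these events, $F_S(\mathbf w_t)\to0$ whenever $\sum_t\eta_tp_{t,i}=\infty$ for every $i$.*

The cap $2/\beta$ covers all the SGD stepsizes of [1]. For monotone schedules no cap is needed.

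**Proposition 1.** *Each of the two problems has another initial point, with excess risk at most $\kappa$ times the original one, from which the same lower bounds on $\mathcal E$ hold for runs with arbitrary nonincreasing stepsizes. In the bounds of Theorem 1, $\Delta$ keeps its original value.*

**Remark 4.** Theorem 1 needs some lower bound on $\lambda$. If $\sigma=0$ and $\lambda<\sqrt2$, every negative sample gradient is a descent direction for $F$, and one example is enough to learn.

**Theoretical insight.** In the hard problem each example has a private coordinate, which grows when the algorithm trains on that example. This growth turns on a small ripple in the example's loss, along the direction in which $F$ decreases. The ripples have mean zero over $\rho$, but those of the training examples line up and form barriers.

An example helps to cross barriers only until it has received a total stepsize of order $1/\beta$. Halving the excess risk takes a total stepsize of order $1/\mu$, so it uses up order $\kappa$ examples. Once the sample is used up, the run stalls, and a second set of private coordinates fits the training data.

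### 4.2 Nesterov's Accelerated Gradient

One bound covers every momentum parameter, including $\gamma=0$.

**Theorem 3.** *Suppose Assumptions 1–3 hold. Run (1) for $T$ steps with $\gamma\in[0,1)$ and $0<\eta\le\min\{1/\beta,(1-\gamma)^2/\mu\}$. Put*
$$q=\frac{\mu\eta}{1-\gamma},\qquad \nu=\frac{128\,T^2}{n^2}+6q\ell_\delta ,$$
*and define $\bar{\mathbf w}_1=\mathbf w_1$ and $\bar{\mathbf w}_{t+1}=(1-\frac q8)\bar{\mathbf w}_t+\frac q8\mathbf w_t$. If $8\lambda^2\nu\le1$, then with probability at least $1-\delta$,*
$$F(\bar{\mathbf w}_{T+1})-F^*\le6\Delta e^{-qT/32}+600\,\frac{\nu\sigma^2}{\mu}.$$
*If $\mu\eta=(1-\gamma)^2$, the last iterate $\mathbf w_{T+1}$ satisfies twice this bound.*

SGD can realize any $q\le1/\kappa$ by taking $\eta=q/\mu$. NAG can realize any $q\le1/\sqrt\kappa$ by taking $\gamma=1-q$ and $\eta=q^2/\mu$.

**Corollary 1.** *Let $K=\sqrt\kappa$ for the last iterate of NAG and $K=\kappa$ for the averaged iterate of SGD. Under Assumptions 1–3, each of the following holds with probability at least $1-\delta$.*

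*(a) Suppose $\sigma=0$ and $\lambda>0$. With $q=1/(K+96\lambda^2\ell_\delta)$ and $T=\lfloor n/(46\lambda)\rfloor$, the excess risk is at most*
$$13\Delta\exp\Big(-\frac{cn}{\lambda(K+\lambda^2\ell_\delta)}\Big).$$

*(b) Suppose $\lambda=0$ and $\sigma>0$, and let $L=\log(e+n\mu\Delta/\sigma^2)$. With $q=\min\{1/K,n^{-2/3}\}$ and $T=\lceil32L/q\rceil$, the excess risk is at most*
$$C\,\frac{\sigma^2}\mu\Big(\frac{K^2L^2}{n^2}+\frac{L^2+\ell_\delta}{n^{2/3}}\Big).$$

**The separation.** Fix $\delta$ and take $\sigma=0$, $\lambda=\lambda_0$. To reach excess risk $\varepsilon\le\Delta/4$ in every dimension,
$$\text{SGD needs }\ \Theta\Big(\kappa\log\frac\Delta\varepsilon\Big)\ \text{ examples, while NAG needs }\ \mathcal O\Big(\sqrt\kappa\log\frac\Delta\varepsilon\Big).$$
More generally, Theorem 1(b) and Corollary 1(a) show that the exponent $n/(\lambda\kappa)$ is tight for SGD, up to constants, throughout $\lambda_0\le\lambda\le\sqrt\kappa$.

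For bounded noise, NAG is polynomially better in the window $\sqrt\kappa\ll n\ll\kappa^{3/2}$. At $n=\kappa$ the ratio is at least $n^{2/3}$, up to logarithms. For $\kappa\le n\le\kappa^{3/2}$, Theorem 2(b) and Corollary 1(b) match up to the factor $L^2$. On that range a single fixed distribution thus gives optimally tuned SGD a learning curve of order $1/n^2$, up to logarithms.

**Comparison with prior work.** Corollary 1 needs no relation between $n$ and $d$, no bounded domain and no PL condition on $F_S$. It does not conflict with [1], for two reasons. First, our hard problems have $d\gtrsim n^2$, far from the regime $n\gtrsim\kappa^2d$. Second, Theorems 3 and 4 of [1] require $\eta_t\le(1-\gamma)^2/(16\beta)$. This forces $q\le1/(16\kappa)$, whereas the gain comes from $q\gg1/\kappa$.

**Theoretical insight.** NAG turns a gradient evaluated with stepsize $\eta$ into a total displacement of $\eta/(1-\gamma)$ times that gradient. It keeps benefiting from an example without evaluating it again. It can therefore finish while repeated indices are still rare. The proof of Theorem 3 is a Lyapunov argument with a bias term for the repetitions. The main new ingredient of the paper is the lower bound, which shows that extra passes cannot replace momentum.

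## 5 Conclusion

Acceleration can reduce the number of examples needed by a factor $\sqrt\kappa$, even against SGD with unlimited passes. The separation uses nonconvex losses, high dimension and early stopping of NAG.

Three questions remain. We have not shown that the upper bounds for NAG are tight. We do not know whether the dimension of the hard problems can be lowered to $\mathcal O(n)$. Finally, our lower bounds do not cover nonmonotone schedules with very long steps, which can accelerate deterministic gradient descent [20].

## References

[1] S. Li, P. Tang, Y. Liu. Improved learning rates for stochastic optimization. arXiv:2107.08686.

[2] B. Zhu, S. Li, M. Yi, Y. Liu. Stability and sharper risk bounds with convergence rate $\tilde O(1/n^2)$. arXiv:2410.09766.

[3] T. Nguyen-Cung, B. T. Nguyen. Algorithmic stability I: concentration in Hilbert space. arXiv:2611.39677.

[4] Y. Chen, C. Jin, B. Yu. Stability and convergence trade-off of iterative optimization algorithms. Preprint, 2018.

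[5] A. Attia, T. Koren. Algorithmic instabilities of accelerated gradient descent. NeurIPS, 2021.

[6] Y. Lei, Z. Wang, X. Yuan. Stochastic gradient descent with momentum is algorithmically stable. arXiv:2605.28517.

[7] M. Hardt, B. Recht, Y. Singer. Train faster, generalize better: stability of stochastic gradient descent. ICML, 2016.

[8] Y. Lei. Stability and generalization of stochastic optimization with nonconvex and nonsmooth problems. arXiv:2206.07082.

[9] S. Ghadimi, G. Lan. Optimal stochastic approximation algorithms for strongly convex stochastic composite optimization, I and II. SIAM J. Optim., 2012 and 2013.

[10] P. Jain, S. Kakade, R. Kidambi, P. Netrapalli, A. Sidford. Accelerating stochastic gradient descent for least squares regression. COLT, 2018.

[11] Q. Chen, S. Ding, C. Fang. Accelerating single-pass SGD for generalized linear prediction. arXiv:2603.01951.

[12] S. Jelassi, Y. Li. Towards understanding how momentum improves generalization in deep learning. ICML, 2022.

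[13] J.-F. Aujol, C. Dossal, H. Labarrière, A. Rondepierre. Heavy ball momentum for non-strongly convex optimization. Preprint, 2024.

[14] I. Amir, T. Koren, R. Livni. SGD generalizes better than GD (and regularization doesn't help). arXiv:2102.01117.

[15] T. Koren, R. Livni, Y. Mansour, U. Sherman. Benign underfitting of stochastic gradient descent. arXiv:2202.13361.

[16] S. Vansover-Hager, T. Koren, R. Livni. Rapid overfitting of multi-pass stochastic gradient descent in stochastic convex optimization. arXiv:2505.08306.

[17] P. Zhang, J. Teng, J. Zhang. Lower generalization bounds for GD and SGD in smooth stochastic convex optimization. arXiv:2303.10758.

[18] A. Sekhari, K. Sridharan, S. Kale. SGD: the role of implicit regularization, batch-size and multiple-epochs. arXiv:2107.05074.

[19] A. Khaled, P. Richtárik. Better theory for SGD in the nonconvex world. arXiv:2002.03329.

[20] J. Altschuler, P. Parrilo. Acceleration by stepsize hedging I: multi-step descent and the silver stepsize schedule. Preprint, 2023.

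[21] H. Karimi, J. Nutini, M. Schmidt. Linear convergence of gradient and proximal-gradient methods under the Polyak–Łojasiewicz condition. ECML PKDD, 2016.

## A Fundamental Tools

### A.1 Standard Facts

Let $\operatorname{dist}(\mathbf w)$ be the distance from $\mathbf w$ to $\arg\min F$. The PL condition [21] and smoothness give, respectively,
$$\tfrac\mu2\operatorname{dist}(\mathbf w)^2\le F(\mathbf w)-F^*,\qquad\|\nabla F(\mathbf w)\|^2\le2\beta(F(\mathbf w)-F^*).\tag{2}$$
If $\eta\le1/\beta$ and $\mathbf w^+=\mathbf y-\eta\nabla F(\mathbf y)$, then smoothness and convexity give, for all $\mathbf a$,
$$F(\mathbf w^+)\le F(\mathbf a)+\tfrac1{2\eta}\big(\|\mathbf y-\mathbf a\|^2-\|\mathbf w^+-\mathbf a\|^2\big).\tag{3}$$

We use two facts from probability. *Hoeffding's lemma* says that $\mathbb Ee^{Z}\le e^{\mathbb EZ+b^2/2}$ if $|Z|\le b$. *Ville's inequality* says that a nonnegative supermartingale started at $1$ ever reaches a level $a$ with probability at most $1/a$.

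### A.2 An Excursion Bound

The next lemma controls an unbiased run over an infinite horizon.

**Lemma 1.** *Let $g\in(0,\frac12]$. Let $h_t\in[0,\frac12]$ be $\mathcal F_{t-1}$-measurable, and let $p_t$ be as in an unbiased run. Define*
$$c_{t,i}=\sum_{s<t}h_sp_{s,i},\qquad W_{t,i}=\min\{c_{t,i},1\},\qquad\Theta_t=\sum_{s<t}h_s\sum_ip_{s,i}(g-W_{s,i}).$$
*Let $J$ be the largest number of disjoint intervals $[t',t'')$ with $\Theta_{t''}-\Theta_{t'}\ge3$. Then $\mathbb EJ\le4g^2n$.*

*Proof.* **Step 1: A clock.** Put
$$A_t=g\sum_{s<t}h_s\sum_ip_{s,i}\mathbf 1\{c_{s,i}<g\}.$$
Then $\Theta_{t+1}-\Theta_t\le A_{t+1}-A_t\le\frac14$. If $c_{s,i}<g$, then $c_{s+1,i}\le1$, so $W_{s+1,i}-W_{s,i}=h_sp_{s,i}$. Hence
$$\overline W_t:=\frac1n\sum_iW_{t,i}\ge\frac{A_t}{gn}.$$

For an integer $m\ge1$, let $t_m$ be the first $t$ with $A_t\ge m$. Let $H_m$ be the event that $t_m<\infty$ and $\Theta_t-\Theta_{t_m}\ge1$ for some $t\ge t_m$.

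Suppose $\Theta_{t''}-\Theta_{t'}\ge3$, and take $m=\lfloor A_{t'}\rfloor+1$. Then $t'<t_m\le t''$ and $\Theta_{t_m}-\Theta_{t'}\le A_{t_m}-A_{t'}\le\frac54$, so $H_m$ occurs. Disjoint intervals give different values of $m$. Thus $J\le\sum_m\mathbf 1_{H_m}$.

**Step 2: A supermartingale.** Suppose $a:=m/(2g^2n)\ge1$. For $t\ge t_m$ we have $ag\le\overline W_t/2$. Also $e^{-aW}\le1-W/2$ for $W\in[0,1]$. Two applications of Jensen's inequality give, on the $\mathcal F_{t-1}$-measurable event $\{t\ge t_m\}$,
$$\mathbb E\big[e^{a(\Theta_{t+1}-\Theta_t)}\mid\mathcal F_{t-1}\big]\le\frac1n\sum_ie^{ah_t(g-W_{t,i})}\le\Big(e^{ag}\big(1-\tfrac12\overline W_t\big)\Big)^{h_t}\le1 .$$
By Ville's inequality, $\mathbb P(H_m)\le e^{-a}$. At most $2g^2n$ values of $m$ have $a<1$. Therefore
$$\mathbb EJ\le2g^2n+\sum_{m\ge1}e^{-m/(2g^2n)}\le4g^2n.\qquad\blacksquare$$

## B Proofs for Stochastic Gradient Descent

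Section B.1 builds a normalized loss, and Section B.2 bounds the progress of runs on it. Sections B.3 and B.4 rescale the loss and deduce the results of Section 4.1.

### B.1 The Hard Problems

Fix two $C^2$ functions on $\mathbb R$:

- $\phi$ is odd, nondecreasing, and concave on $[0,\infty)$, with $\phi(U)=U$ on $[0,\frac12]$ and $\phi=1$ on $[2,\infty)$.
- $\chi$ takes values in $[0,1]$, equals $1$ on $[-1,1]$, and vanishes outside $(-2,2)$.

For a parameter $\epsilon>0$ we use two types of problem.

- **Type I.** Take $\theta$ with $128\epsilon\le\theta$ and $12\theta^2\le\epsilon$. Set $R=1$, $c_0=0$, $r(x)=\theta|x|$ and $X(x)=\theta^{-1}\log(1/|x|)$.
- **Type II.** Assume $R:=1/(128\epsilon)\ge64$. Set $\theta=0$, $c_0=4$, $r(x)=1$ and $X(x)=R-x$.

In both types $\epsilon,\theta\le10^{-3}$ and $X(R)=0$. For $x>0$ we have $r'=\theta$ and $X'=-1/r$. Moreover,
$$\epsilon x\le\frac{r(x)}{128}\ \text{ on }(0,R],\qquad\epsilon|x|\le\frac{r(x)}{32}\ \text{ and }\ r(x)\le R\ \text{ on }[-4R,4R].\tag{4}$$

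The parameter is $\mathbf w=(x,y,\mathbf u,\mathbf v)\in\mathbb R^2\times\mathbb R^N\times\mathbb R^N$. An example $z=(k,s,s')$ is uniform on $\{1,\dots,N\}\times\{\pm1\}^2$. The population risk will be
$$F(\mathbf w)=c_0+Q(\sqrt\epsilon\,x,4y),\qquad Q(a,b)=\begin{cases}b^2,&|a|\le|b|,\\[2pt] \dfrac{a^2}2+\dfrac{b^4}{2a^2},&|a|>|b|.\end{cases}$$
With $\ell=8R\sqrt N$, define
$$\xi(x,u)=-r(x)^2\,\phi\Big(\frac u{r(x)}\Big)\big(2+\cos X(x)\big),$$
$$P(x,u)=c_0+\frac\epsilon2x^2+\xi(x,u),\qquad \zeta(x,u,v)=\xi(x,u)-\phi(v/\ell)P(x,u),$$
where $\xi(0,u)=0$ in Type I. Let $\bar x=4R\,\phi(x/(4R))$. Then $\bar x=x$ for $|x|\le2R$, and always $|\bar x|\le\min\{|x|,4R\}$. The loss is
$$f(\mathbf w;z)=F(\mathbf w)+\chi(y/R)\,\zeta(\bar x,su_k,s'v_k).$$

The coordinate $y$ matters only for Proposition 1. When $y=0$ and $|x|\le2R$, the definitions reduce to
$$F(\mathbf w)=c_0+\tfrac\epsilon2x^2,\qquad f(\mathbf w;z)=\big(1-\phi(s'v_k/\ell)\big)P(x,su_k).\tag{5}$$

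**Lemma 2.** *The loss is nonnegative and has mean $F$. The function $F$ is convex, is PL with parameter $\epsilon/2$, and satisfies $F-F^*\ge\epsilon x^2/2$. There is an absolute constant $M\ge64$ such that each $f(\cdot;z)$ is $M$-smooth and $\|\nabla f(\mathbf w;z)-\nabla F(\mathbf w)\|\le Mr(x)$.*

*Proof.* **Step 1: The population risk.** The function $Q$ is $C^1$. On $|a|>|b|$, with $t=b/a$, its Hessian is
$$\begin{pmatrix}1+3t^4&-4t^3\\-4t^3&6t^2\end{pmatrix},$$
which is bounded and positive semidefinite. So $Q$ is convex with a Lipschitz gradient.

We have $Q\ge\max\{a^2/2,b^2\}$, so $F^*=c_0$ and $F-F^*\ge\epsilon x^2/2$. Euler's identity gives
$$2Q=a\,\partial_aQ+b\,\partial_bQ\le2\sqrt Q\,\|\nabla Q\|.$$
Hence $\|\nabla F\|^2\ge\epsilon\|\nabla Q\|^2\ge\epsilon(F-F^*)$.

**Step 2: Mean and sign.** The functions $\xi(x,\cdot)$ and $\phi$ are odd and the two signs are independent, so $\mathbb Ef=F$. Since $|\xi|\le3r^2$,
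$$P\ge\epsilon x^2/4\ \text{ in Type I},\qquad P\ge1\ \text{ in Type II}.\tag{6}$$
Therefore $\zeta(\bar x,\cdot,\cdot)\ge\xi-P=-c_0-\epsilon\bar x^2/2\ge-F$, and $f\ge0$.

**Step 3: Derivatives.** Put $U=u/r(x)$. Away from $x=0$, a partial derivative of a function $r^mG(U,X)$ has the form $r^{m-1}G_1(U,X)$. Here $G_1$ is a combination of $G$, $\partial_UG$, $U\partial_UG$ and $\partial_XG$ with bounded, locally constant coefficients.

Apply this twice to $\xi$. Since $\phi'$ has compact support, $\|\nabla\xi\|\le Cr$ and $\|\nabla^2\xi\|\le C$. In Type I, $\xi$ and $\nabla\xi$ vanish uniformly as $x\to0$, so $\nabla\xi$ is Lipschitz across $x=0$.

On $|x|\le4R$, (4) gives $P\le8rR\le8R^2$. As $\ell\ge R\ge r$, it follows that on this set
$$|\zeta|\le CrR,\qquad\|\nabla\zeta\|\le Cr,\qquad\nabla\zeta\text{ is }C\text{-Lipschitz}.$$
Finally, $|\bar x'|\le1$ and $|\bar x''|\le C/R$, and the first two derivatives of $\chi(y/R)$ are $\mathcal O(1/R)$ and $\mathcal O(1/R^2)$. The chain and product rules, with $r(\bar x)\le r(x)$, give the remaining claims. $\blacksquare$

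### B.2 Counting Barriers

A *barrier* is an interval of values of $x$, contained in $(0,R)$, on which $X$ ranges over $2\pi j+[\frac\pi6,\frac{5\pi}6]$ for some integer $j\ge0$. On a barrier, $\sin X\ge\frac12$. A run *crosses* a barrier $I$ if $x_t<\min I$ for some $t$.

**Lemma 3.** *Let $N\ge50n^2$, and fix a sample whose indices $k_1,\dots,k_n$ are distinct. Consider a run that starts from $(R,y_1,0,0)$, with any $y_1$, and has stepsizes $h_t\le\frac1{16}$. For $0<b\le\frac1{128}$, let $J_b$ be the number of crossed barriers on which $\epsilon x\le b\,r(x)$.*

*(a) Always $J_b\le2bn$.*

*(b) If the run is unbiased, then $J_b\le C_1b^2n$ with probability at least $0.94$, where $C_1=80\cdot64^2$.*

*Proof.* **Step 1: The dynamics.** Let $u_{t,i}$ and $v_{t,i}$ be the values of $s_iu_{k_i}$ and $s_i'v_{k_i}$ at time $t$. Put
$$\tilde h_t=h_t\,\chi(y_t/R),\qquad\omega_{t,i}=1-\phi(v_{t,i}/\ell).$$
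Because the indices are distinct,
$$u_{t+1,i}=u_{t,i}+\tilde h_tp_{t,i}\,\omega_{t,i}\,r(\bar x_t)\,\phi'\Big(\frac{u_{t,i}}{r(\bar x_t)}\Big)\big(2+\cos X(\bar x_t)\big),\tag{7}$$
$$v_{t+1,i}=v_{t,i}+\tilde h_tp_{t,i}\,\phi'(v_{t,i}/\ell)\,P(\bar x_t,u_{t,i})/\ell.\tag{8}$$
Both sequences are nonnegative and nondecreasing, and $\omega_{t,i}\in[0,1]$.

For $x>0$ and $U=u/r(x)\ge0$,
$$\partial_xP=\epsilon x-r\,\phi(U)\sin X-\theta r\,\big(2\phi(U)-U\phi'(U)\big)(2+\cos X).\tag{9}$$
By concavity, $0\le2\phi-U\phi'\le2\phi$. Also $0\le\partial_xF\le\epsilon x$. So along the run, $|\partial_xf|\le2\epsilon x+(1+6\theta)r(x)$ whenever $x>0$. This has two consequences:

- If $x_t>2R$, then $x_{t+1}>R$.
- If $0<x_t\le2R$, then $|x_{t+1}-x_t|\le r(x_t)/8$.

In the second case, writing $X_t=X(x_t)$, the mean value theorem gives
$$X_{t+1}-X_t=\vartheta_t\,\frac{x_t-x_{t+1}}{r(x_t)}\quad\text{with }\vartheta_t\in[\tfrac12,2],\qquad\text{so}\quad|X_{t+1}-X_t|\le\tfrac14.\tag{10}$$

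For $0<x\le2R$ we have $\partial_xF\le\chi(y/R)\,\epsilon x$, because $\chi(y/R)<1$ forces $|4y|>\sqrt\epsilon\,x$ and hence $\partial_xF=0$. Since $\zeta=\omega P-c_0-\epsilon x^2/2$, it follows from (9) that for $0<x_t\le2R$,
$$\partial_xf(\mathbf w_t;z_i)\le\chi(y_t/R)\,\omega_{t,i}\Big(\epsilon x_t-r(x_t)\,\phi\Big(\frac{u_{t,i}}{r(x_t)}\Big)\sin X_t\Big).\tag{11}$$

**Step 2: One crossing.** Let $I$ be a barrier counted by $J_b$. Let $t''$ be the first time with $x_{t''}<\min I$, and let $t'-1$ be the last earlier time at which $x$ exceeds $\max I$. By Step 1,
$$x_t\in I\ \text{ for }t\in[t',t''),\qquad X_{t''}-X_{t'}\ge\tfrac{2\pi}3-\tfrac14>1.$$
Call $[t',t'')$ the *window* of $I$. Different barriers have disjoint windows.

Fix $t$ in the window. For all $s\le t$ we have $\bar x_s\ge\min I$, and so $r(\bar x_s)\ge r(x_t)/2$. Define
$$\tilde c_{t,i}=\sum_{s<t}\tilde h_sp_{s,i}\,\omega_{s,i}.$$
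If $u_{s,i}\le r(\bar x_s)/2$ for all $s<t$, then $\phi'=1$ in (7), and $u_{t,i}\ge r(x_t)\,\tilde c_{t,i}/2$. Otherwise $u_{t,i}\ge r(x_t)/4$ by monotonicity. In both cases
$$\phi\big(u_{t,i}/r(x_t)\big)\ge\min\{\tilde c_{t,i}/2,\ 1/4\}.$$
Combining this with (10) and (11), at every time $t$ in a window,
$$X_{t+1}-X_t\le\vartheta_t\tilde h_t\sum_ip_{t,i}\,\omega_{t,i}\Big(b-\min\Big\{\frac{\tilde c_{t,i}}4,\frac18\Big\}\Big).\tag{12}$$

**Step 3: Arbitrary runs.** The $i$-th term of (12) is at most $2b(\tilde c_{t+1,i}-\tilde c_{t,i})$. It is nonpositive once $\tilde c_{t,i}\ge\frac12$. Its sum over all windows is therefore at most $2b(\frac12+\frac1{16})\le2b$. On each window the left side of (12) sums to more than $1$. This proves (a).

**Step 4: Unbiased runs.** Use the notation of Lemma 1 with stepsizes $\tilde h_t$ and $g=64b$. Let $\tau_j$ be the first time with $c_{t,j}\ge1$, possibly infinite, and let $\tau=\max_j\tau_j$.

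The event $\{t<\tau_j\}$ belongs to $\mathcal F_{t-1}$. Unbiasedness thus gives $\mathbb Ec_{\tau_j,i}=\mathbb Ec_{\tau_j,j}\le2$ for all $i,j$. Summing over $i$ and $j$,
$$\mathbb E\max_ic_{\tau,i}\le2n^2\le N/25.$$
So $\max_ic_{\tau,i}\le4N$ with probability at least $0.99$.

On this event, for $t\le\tau$, (8) gives $v_{t,i}/\ell\le4N\cdot8R^2/\ell^2=\frac12$. Hence $\omega_{t,i}\ge\frac12$ and $\tilde c_{t,i}\ge c_{t,i}/2$ for $t\le\tau$. The right side of (12) is then nonpositive for $t\ge\tau$. For $t<\tau$ it is at most
$$\tilde h_t\sum_ip_{t,i}\Big(2b-\frac{W_{t,i}}{32}\Big)=\frac{\Theta_{t+1}-\Theta_t}{32}.$$

Thus $\Theta$ rises by at least $32$ on the part of each window that precedes $\tau$, and $J_b\le J$. By Lemma 1 and Markov's inequality, $J\le80g^2n$ with probability at least $0.95$. This proves (b). $\blacksquare$

**Lemma 4.** *In the setting of Lemma 3, suppose that $y_1=0$, that $\inf_tx_t>0$, and that $\sum_th_tp_{t,i}=\infty$ for every $i$. Then $F_S(\mathbf w_t)\to0$.*

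*Proof.* Since $\partial_yf=0$ at $y=0$, we have $y_t=0$ for all $t$. When $X\in[-\frac{5\pi}6,-\frac\pi6]$, (9) gives $\partial_xP\ge r\phi(U)(\frac12-6\theta)\ge0$. By (5), $X_t$ cannot decrease from such a position. With (10), induction gives $X_t>-1$, and hence $x_t\le2R$, for all $t$.

Thus $f(\mathbf w_t;z_i)=\omega_{t,i}P(x_t,u_{t,i})$. Here $P\le8R^2$, and $P$ is bounded away from zero by (6). Suppose $\phi(v_{t,i}/\ell)$ had a limit below $1$. By concavity, $\phi'(v_{t,i}/\ell)$ would stay bounded away from zero. Then (8) would force $v_{t,i}\to\infty$, a contradiction. Hence $\omega_{t,i}\to0$ for every $i$. $\blacksquare$

### B.3 Proofs of Theorems 1 and 2

**Step 1: Rescaling.** Set $\epsilon=2M/\kappa$. For a scale $a>0$, use the loss $\frac{\beta a^2}{M}f(\mathbf w/a;z)$ and the initial point $a\cdot(R,0,0,0)$. By Lemma 2, Assumptions 1 and 2 hold with parameters $\beta$ and $\mu$.

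A run with $\eta_t\le2/\beta$ corresponds to a normalized run with $h_t=\beta\eta_t/M\le\frac1{16}$. In terms of the normalized coordinate $x$, the rescaled problem satisfies
$$F-F^*\ge\mu a^2x^2,\qquad\Delta=\mu a^2R^2,\qquad\|\nabla f-\nabla F\|\le\beta a\,r(x).\tag{13}$$
A positive lower bound on all the $x_t$ passes to the convex hull of the iterates, and so bounds $\mathcal E$ through (13).

The indices $k_i$ are distinct with probability at least $1-n^2/(2N)\ge0.99$. We work on that event. Together with Lemma 3(b), this accounts for the stated probabilities.

**Step 2: Theorem 1.** Take Type I with $\theta=\lambda/\kappa$, $a=\sqrt{\Delta/\mu}$ and $\lambda_0=256M$. The conditions $128\epsilon\le\theta$ and $12\theta^2\le\epsilon$ follow from $\lambda_0\le\lambda\le\sqrt\kappa$. We have $F^*=0$, and by (13),
$$\|\nabla f-\nabla F\|^2\le\lambda^2\mu^2a^2x^2\le\lambda^2\mu(F-F^*).$$

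The ratio $\epsilon x/r(x)$ equals $b:=2M/\lambda$ for all $x>0$, so $J_b$ counts every crossed barrier. Hence $X_t\le2\pi J_b+\pi$ for all $t$, and
$$x_t^2=e^{-2\theta X_t}\ge\tfrac12e^{-4\pi\theta J_b}.$$
Finally, $\theta b=2M/\kappa$ and $\theta b^2=4M^2/(\lambda\kappa)$. The two parts of Lemma 3 now give (a) and (b).

**Step 3: Theorem 2.** Take Type II with $a=\sigma/\beta$. Here $R=\kappa/(256M)$, which is at least $64$ for large $\kappa$. By (13), the noise is at most $\sigma$, we have $\Delta\le\sigma^2/\mu$, and
$$F-F^*\ge\frac{\sigma^2}\mu\Big(\frac x\kappa\Big)^2.$$
Also $F^*=4\sigma^2/(M\beta)\le\sigma^2/\beta$.

For $64\le D\le R$, the interval $[D/2,D]$ contains at least $\frac D{4\pi}-2\ge\frac D{24}$ barriers. They all satisfy the condition of Lemma 3 with $b=\epsilon D$. If $J_b<D/24$, one of them is never crossed, and $x_t\ge D/2$ for all $t$.

For (a), take $D=R$. Lemma 3(a) gives $J_b\le n/64$, which is below $R/24$ when $n\le c\kappa$.

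For (b), take $D=\min\{R,\ 1/(25C_1\epsilon^2n)\}$. This is at least $64$ when $n\le c\kappa^2$. Lemma 3(b) gives $J_b\le C_1\epsilon^2D^2n\le D/25$. Since $D/\kappa\ge c\min\{1,\kappa/n\}$, the bound follows.

**Step 4: Training error.** On each of the events above, $\inf_tx_t>0$. Lemma 4 gives the last sentence of both theorems. $\blacksquare$

### B.4 Proof of Proposition 1

Start the normalized problem at $(R,2R,0,0)$. Its excess risk there is $64R^2$. This is $128/\epsilon\le\kappa$ times the original value $\epsilon R^2/2$.

While $x=R$ and $|y|\ge2R$, every sample gradient equals the gradient of $16y^2$. A step then replaces $y$ by $(1-32h_t)y$ and changes nothing else. If $h_t>\frac1{16}$, the value $|y|$ does not decrease.

In a nonincreasing schedule, all steps with $h_t>\frac1{16}$ come first. They therefore leave $x,\mathbf u,\mathbf v$ unchanged and have $\tilde h_t=0$. The proof of Lemma 3 makes no use of how $y_t$ evolves, so it applies as written. Steps 2 and 3 of Section B.3 give the same lower bounds. $\blacksquare$

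## C Proofs for Nesterov's Accelerated Gradient

### C.1 Proof of Theorem 3

Let $\alpha=1-\gamma$ and $\Lambda=\alpha^2/(\mu\eta)\ge1$. Then $q=\alpha/\Lambda\le1$ and $\eta/\Lambda=q^2/\mu$. Put $\tilde{\mathbf w}_t=\mathbf w_t+\frac\gamma\alpha\mathbf m_t$. From (1),
$$\mathbf y_t=\gamma\mathbf w_t+\alpha\tilde{\mathbf w}_t,\qquad\tilde{\mathbf w}_{t+1}=\tilde{\mathbf w}_t-\tfrac\eta\alpha\nabla f(\mathbf y_t;z_{j_t}).$$
Define
$$E_t=F(\mathbf w_t)-F^*,\quad\bar E_t=F(\bar{\mathbf w}_t)-F^*,\quad K_t=\frac{\|\mathbf m_t\|^2}{2\eta},\quad D_t=\frac{\alpha^2}{2\eta}\operatorname{dist}(\tilde{\mathbf w}_t)^2,$$
$$\Phi_t=\frac{2E_t+K_t+D_t}\Lambda+4\bar E_t,\qquad B_t=E_t+K_t+\bar E_t .$$
By (2), $D_t\le2\Lambda E_t+2K_t$. Hence $\Phi_t\le4B_t$, and in particular $\Phi_1\le8\Delta$.

**Step 1: A noiseless step.** A superscript $+$ marks the value that a quantity would take at time $t+1$ if $\nabla F(\mathbf y_t)$ were used in (1). Let $\Pi$ be the projection onto $\arg\min F$.

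Apply (3) with $\mathbf a=\mathbf w_t$, and then with $\mathbf a=\gamma\mathbf w_t+\alpha\Pi\tilde{\mathbf w}_t$. Using convexity in the second case, we get
$$E^++K^+\le E_t+\gamma^2K_t,\qquad E^++D^+\le\gamma E_t+D_t.$$
Convexity also gives $\bar E_{t+1}\le(1-\frac q8)\bar E_t+\frac q8E_t$. Combining the three inequalities,
$$\Phi^+\le\Phi_t-q(E_t+K_t)+\tfrac q2(E_t-\bar E_t)\le\Phi_t-\tfrac q2B_t.\tag{14}$$

**Step 2: Adding the noise.** Let $\mathbf e_t=\nabla f(\mathbf y_t;z_{j_t})-\nabla F(\mathbf y_t)$. Then
$$\mathbf w_{t+1}=\mathbf w^+-\eta\mathbf e_t,\qquad\mathbf m_{t+1}=\mathbf m^+-\eta\mathbf e_t,\qquad\tilde{\mathbf w}_{t+1}=\tilde{\mathbf w}^+-\tfrac\eta\alpha\mathbf e_t .$$
Use smoothness for $E_{t+1}$, and expand the squares for $K_{t+1}$ and $D_{t+1}$. This gives
$$\Phi_{t+1}\le\Phi^+-\langle\mathbf d_t,\mathbf e_t\rangle+\frac{2q^2}\mu\|\mathbf e_t\|^2,\qquad\mathbf d_t=\frac{2\eta\nabla F(\mathbf w^+)+\mathbf m^++\alpha(\tilde{\mathbf w}^+-\Pi\tilde{\mathbf w}^+)}\Lambda.\tag{15}$$
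By (2), the Cauchy–Schwarz inequality and (14),
$$\|\mathbf d_t\|^2\le\frac{8\eta\,(2E^++K^++D^+)}{\Lambda^2}\le\frac{8q^2\Phi_t}\mu .$$
Smoothness and (2) also give $F(\mathbf y_t)-F^*\le2E_t+\beta\|\mathbf m_t\|^2\le2B_t$. By Assumption 3,
$$\|\mathbf e_t\|^2\le s_t^2:=\sigma^2+2\lambda^2\mu B_t .$$

**Step 3: Repeated indices.** Let $\mathcal G_t$ be generated by the pairs $(j_s,z_{j_s})$ with $s\le t$. The quantities $\mathbf y_t,\mathbf d_t,\Phi_t,B_t$ and $s_t$ are $\mathcal G_{t-1}$-measurable.

Condition on $\mathcal G_{t-1}$. If $j_t$ has not appeared before, then $z_{j_t}$ has law $\rho$ and $\mathbf e_t$ has mean zero. For $t\le T$, a repeated index has conditional probability at most $T/n$. Hence
$$\|\mathbb E[\mathbf e_t\mid\mathcal G_{t-1}]\|\le s_tT/n.\tag{16}$$

**Step 4: Moments.** Let $k=\ell_\delta\ge1$. Fix $E_0>0$ with $E_0\ge64\nu\sigma^2/\mu$, and put $\Psi_t=\Phi_t+E_0$. The variable $Z=-\langle\mathbf d_t,\mathbf e_t\rangle/\Psi_t$ satisfies $Z^2\le8q^2s_t^2/(\mu\Psi_t)$. By (16) and the AM–GM inequality,
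$$\mathbb E[Z\mid\mathcal G_{t-1}]\le q\Big(\frac1{64}+\frac{128\,T^2}{n^2}\cdot\frac{s_t^2}{\mu\Psi_t}\Big).$$
Combine (14) and (15) with $1+x\le e^x$ and Hoeffding's lemma. This gives
$$\mathbb E[\Psi_{t+1}^k\mid\mathcal G_{t-1}]\le\Psi_t^k\exp\Big\{\frac{kq}{\Psi_t}\Big(-\frac{B_t}2+\frac{\Psi_t}{64}+\frac{\nu s_t^2}\mu\Big)\Big\}\le\Psi_t^k\exp\Big\{\frac{kq}{64}\cdot\frac{2E_0-3\Phi_t}{\Phi_t+E_0}\Big\}.$$
The second inequality uses $\nu s_t^2/\mu\le E_0/64+B_t/4$ and $B_t\ge\Phi_t/4$.

Let $\Gamma=e^{kq/32}$. The last exponential is always at most $\Gamma$. It is at most $\Gamma^{-1}$ when $\Phi_t\ge4E_0$, and otherwise $\Psi_t<5E_0$. Therefore
$$\mathbb E\Psi_{t+1}^k\le\Gamma^{-1}\,\mathbb E\Psi_t^k+(\Gamma-\Gamma^{-1})(5E_0)^k.$$
Iterating gives $\mathbb E\Psi_{T+1}^k\le\Gamma^{-T}\Psi_1^k+(1+\Gamma)(5E_0)^k$. Taking $k$-th roots,
$$\big(\mathbb E\Phi_{T+1}^k\big)^{1/k}\le8\Delta e^{-qT/32}+12E_0 .$$

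Let $E_0$ decrease to $64\nu\sigma^2/\mu$. By Markov's inequality, with probability at least $1-e^{-k}\ge1-\delta$,
$$\Phi_{T+1}\le e\big(8\Delta e^{-qT/32}+768\,\nu\sigma^2/\mu\big).$$
Both claims follow, since $\bar E_{T+1}\le\Phi_{T+1}/4$ always, and $E_{T+1}\le\Phi_{T+1}/2$ when $\Lambda=1$. $\blacksquare$

### C.2 Proof of Corollary 1

In both parts $q\le1/K$, so the tunings given after Theorem 3 are admissible.

For (a), we have $8\lambda^2\nu\le1024/46^2+\frac12<1$ and $T\ge n/(46\lambda)-1$. Theorem 3 bounds the excess risk by $12e^{1/32}\Delta\exp(-qn/(1472\lambda))$, which gives the claim.

For (b), the condition on $\nu$ is vacuous. We have $\Delta e^{-qT/32}\le\Delta e^{-L}\le\sigma^2/(\mu n)$. Also $T\le33L/q$ and $q^{-2}\le K^2+n^{4/3}$, so
$$\nu\le C\Big(\frac{K^2L^2}{n^2}+\frac{L^2+\ell_\delta}{n^{2/3}}\Big).$$
Substituting these estimates into Theorem 3 gives the claim. $\blacksquare$
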